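# Möbius Inequalities for the Max-Cut Problem and the Limits of Polynomial-Time Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 2-circulant inequalities for the max-cut problem belong to a family that can be separated in $O(n^5)$ time. Their support graphs are triangulations of the Möbius strip in which all degrees are even and all nodes lie on the boundary. We allow interior nodes, and call the resulting inequalities *Möbius* inequalities. Their exact separation is shown to be strongly $\mathcal{NP}$-hard. If an algorithm may return any violated valid inequality, then they can be separated in polynomial time if and only if the $\{0,\frac12\}$-cuts of arbitrary integer programs can. Assuming that learning parity with low noise is hard, neither is possible. Under the same assumption, no polynomial-time solvable convex relaxation of the cut polytope of the complete graph is exact for all unweighted graphs on a given closed surface, unless that surface is the sphere.

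**Keywords:** max-cut problem, polyhedral combinatorics, separation, graphs on surfaces.

## 1 Introduction

Given an undirected graph with edge weights, the *max-cut* problem is to split the nodes into two sets so that the edges between the sets have the largest possible total weight. The problem is strongly $\mathcal{NP}$-hard [14]. Exact algorithms for it rely on linear or semidefinite relaxations, strengthened with valid inequalities (see [10]).

Such inequalities are useful only if violated ones can be found. Kaparis & Letchford [19] gave a simple $O(n^5)$ algorithm that does this for the *2-circulant* inequalities of Poljak & Turzik [24]. Like its predecessors [22, 23], their algorithm may return an inequality from a larger family. This does no harm in a cutting-plane method, and it suggests the following notion. A *separator* for a family $\mathcal F$ of valid inequalities is an algorithm that takes a rational point $x^*$ and either returns some valid inequality violated by $x^*$, or correctly reports that $x^*$ satisfies all members of $\mathcal F$. If $\mathcal F$ has no polynomial-time separator, then neither does any generalisation of it.

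We ask how far the 2-circulant inequalities can be generalised before polynomial-time separators cease to exist. A 2-circulant is a thin triangulated Möbius strip, and its inequality follows from a parity argument that works equally well for wider strips. We call the inequalities obtained in this way *Möbius* inequalities, and their analogues on the torus *toroidal* inequalities. We prove the following about each of these two families.

- Deciding whether a given point violates a member of the family is strongly $\mathcal{NP}$-hard (Theorem 2).
- The family has a polynomial-time separator if and only if the $\{0,\frac12\}$-cuts of arbitrary integer programs have one (Theorem 3).
- It has none if *learning parity with noise* (LPN) is hard at the low noise rates used in public-key cryptography (Assumption 1 and Theorem 4).

The last result has a consequence that does not mention any particular inequalities. The relaxation given by the triangle inequalities is exact for all planar graphs. Unweighted max-cut remains polynomial-time solvable on every fixed surface, so one might expect some stronger tractable relaxation to be exact on the torus or the projective plane. Under the LPN assumption, this is false. On any closed surface other than the sphere, no polynomial-time solvable convex relaxation of the cut polytope of $K_n$ can even guarantee an additive error of $n^{1-\delta}$, for any fixed $\delta>0$ (Theorem 5). No restriction is placed on the size or form of the relaxation.

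All of this rests on an unconditional identity (Theorem 1). Suppose that a sum of Boolean functions, each of boundedly many variables, is always odd. Then the statement that the sum is at least one is itself a Möbius inequality, once suitable Boolean functions are substituted for the nodes.

Section 2 reviews the literature, Section 3 introduces the inequalities and proves the identity, Section 4 contains the complexity results, and Section 5 concludes. We write $E_n$ for the edge set of $K_n$, and $x(E')$ for $\sum_{e\in E'}x_e$. The maximum number of edges in a cut of $G$ is $\mathrm{mc}(G)$. Addition modulo 2 is denoted by $\oplus$, and Boolean functions take values in $\{0,1\}$. We identify a real function on $\{0,1\}^N$ with its multilinear polynomial. By inclusion–exclusion, an integer-valued function has integer coefficients, and the coefficients of a Boolean function of $k$ variables have total absolute value at most $3^k$.

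## 2 Literature Review

We cover only what is needed later. The book [10] gives a full account of the cut polytope.

### 2.1 The cut polytope

The *cut polytope* $\mathrm{CUT}_n$ is the convex hull of the incidence vectors of the cuts of $K_n$ [4]. It satisfies the *triangle* inequalities
$$x_{ij}+x_{ik}+x_{jk}\le 2, \tag{1}$$
$$x_{ij}-x_{ik}-x_{jk}\le 0. \tag{2}$$

**Proposition 1 (Poljak & Turzik [24])** *If $c\ge5$, $c\equiv1 \pmod 4$ and $v_1,\dots,v_c$ are distinct nodes, then the 2-circulant inequality*
$$\sum_{i=1}^c\big(x_{v_iv_{i+1}}+x_{v_iv_{i+2}}\big)\le 3(c-1)/2,\tag{3}$$
*with indices modulo $c$, defines a facet of $\mathrm{CUT}_n$.*

The *covariance map* (see [10]) is the invertible change of variables $z_i=x_{in}$ and $z_{ij}=(x_{in}+x_{jn}-x_{ij})/2$, for distinct $i,j<n$. It sends the cuts to the 0-1 points with $z_{ij}=z_iz_j$. Hence an affine function that is integral on all cuts has integer coefficients when written in terms of $z$.

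### 2.2 Graphs on surfaces

If $G\subseteq K_n$ is planar, then maximising $x(E(G))$ subject to (1) and (2) gives $\mathrm{mc}(G)$ [3, 4]. On any fixed orientable surface, $\mathrm{mc}(G)$ can be computed in polynomial time with Pfaffians [13]; the corresponding Pfaffian formula for non-orientable surfaces is in [25].

Kaparis, Letchford & Mourtos [21] showed that suitable families of inequalities give rise to minor-closed classes of graphs on which max-cut is easy. Theorem 5 concerns the reverse direction. Lower bounds on the size of linear formulations are known for some minor-closed classes [2], but such bounds do not exclude exponentially large formulations with efficient separation algorithms.

### 2.3 Separation

Consider a system $Az\le b$ with integer data and integer variables, in which any variable bounds appear as rows. Let $I$ be a set of rows such that $\sum_{i\in I}A_i$ has even entries and $\sum_{i\in I}b_i$ is odd. Then every integer solution satisfies the *$\{0,\frac12\}$-cut*
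$$\sum_{i\in I}(b_i-A_iz)\ge1 .$$
The following results are the closest to ours.

- Polynomial-time separators are known for the odd bicycle wheel inequalities [15] and the 2-circulant inequalities [19, 22, 23]. A different generalisation of (3) is studied in [20].
- Caprara & Fischetti [6] expressed the exact separation of $\{0,\frac12\}$-cuts as a problem on binary clutters, and proved it $\mathcal{NP}$-hard. Maximally violated cuts can be found in polynomial time [7].
- The comb inequalities for the travelling salesman problem are $\{0,\frac12\}$-cuts [7]. Finet & Drouin-Touchette [12] proved their separation $\mathcal{NP}$-hard, and pointed out that such hardness need not pass to larger families. For instance, the clique inequalities for the stable set problem are hard to separate, yet they are implied by a tractable semidefinite relaxation [17].
- Del Pia [9] showed that 0-1 programming over polytopes of Chvátal rank one is as hard as certain lattice problems. Like Theorem 4, this bases a limitation of cutting planes on problems from cryptography.

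### 2.4 Codes and expanders

We use two known results and, in Theorems 4 and 5 only, one assumption.

**Proposition 2 (Cheng & Wan [8], building on [11])** *Fix $K>1$. Given a matrix over $\mathbb F_2$ and a positive integer $\ell$, it is $\mathcal{NP}$-hard to distinguish the case in which some non-empty set of at most $\ell$ rows sums to zero from the case in which no non-empty set of at most $K\ell$ rows does.*

**Proposition 3 (see [18])** *There is a positive integer $\gamma$ for which the following holds. Given $g_0$, one can construct in time polynomial in $g_0$ a 3-regular graph on $g\ge g_0$ nodes, in which every set $Y$ of at most $g/2$ nodes has at least $|Y|/\gamma$ edges leaving it.*

**Assumption 1 (low-noise LPN)** *Let $M\in\mathbb F_2^{3d\times d}$ and $u\in\mathbb F_2^d$ be uniformly random, and let the entries of $e\in\mathbb F_2^{3d}$ equal 1 independently with probability $p=1/(3\sqrt d)$. No randomised polynomial-time algorithm distinguishes $(M,Mu+e)$ from a uniformly random pair with advantage $1/\mathrm{poly}(d)$ for infinitely many $d$.*

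LPN with noise rate of order $d^{-1/2}$ is the basis of Alekhnovich's cryptosystem [1].

## 3 The Möbius Inequalities

Subsection 3.1 defines the inequalities, Subsection 3.2 gives two lemmas, and Subsection 3.3 uses them to prove the identity.

### 3.1 Definition and validity

At a cut, the slack of a triangle inequality is 0 or 2. We call one half of this slack, viewed as an affine function of $x$, a *half-slack*.

**Definition 1** *A parity inequality is an inequality $\sum_j\Delta_j(x)\ge1$, where the $\Delta_j$ are half-slacks, not necessarily distinct, whose sum is odd at every cut.*

Parity inequalities are clearly valid. After applying the covariance map, the constraints $\Delta\ge0$ form a system with integer data. Its $\{0,\frac12\}$-cuts are exactly the parity inequalities without repeated terms. Given (1) and (2), these imply all other parity inequalities, since repeated terms can be deleted in pairs.

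**Definition 2** *Let $S$ be the Möbius strip, or the torus with an open disc removed. An even triangulation of $S$ is a simple graph $H$, with all degrees even, that triangulates $S$. Suppose that $H\subseteq K_n$ is an even triangulation with $F$ faces and $c\equiv1\pmod4$ boundary edges. Then*
$$x(E(H))\le F+(c-3)/2\tag{4}$$
*is called a Möbius inequality or a toroidal inequality, according to the choice of $S$.*

For odd $c\ge5$, the triangles $\{v_i,v_{i+1},v_{i+2}\}$ form an even triangulation of the Möbius strip, with $F=c$ and with boundary edges $v_iv_{i+2}$. Thus (3) is a Möbius inequality without interior nodes.

**Lemma 1** *The inequality (4) is a parity inequality. At a cut that leaves $q$ faces entirely uncut and $q'$ boundary edges uncut, its slack is $q+(q'-3)/2$.*

*Proof.* Let the boundary cycle $C$ have nodes $w_1,\dots,w_c$ in order. For $i=2,\dots,c-1$, take on $\{w_1,w_i,w_{i+1}\}$ the inequality (1) if $i$ is even, and the inequality (2) with positive coefficient on $w_iw_{i+1}$ if $i$ is odd. These sum to $x(C)\le c-1$. Adding (1) for every face gives $2x(E(H))\le2F+c-1$. The corresponding half-slacks therefore sum to
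$$F+(c-1)/2-x(E(H)),\tag{5}$$
which is the slack of (4) plus one.

Now $F$ is odd, because $3F+c=2|E(H)|$. Also $(c-1)/2$ is even, and every cut of $H$ has even size because all degrees are even. So (5) is odd at every cut. Finally, the faces contribute $q$ to (5), and the boundary contributes $(q'-1)/2$. □

### 3.2 Quadrilaterals and words

From now on, we describe a cut by giving each node a label 0 or 1. Our triangulations are obtained mostly from quadrilaterals, by placing in each one a *hub* adjacent to its four corners.

**Lemma 2** *Let the corners of a quadrilateral have labels $f,g,f',g'$ in cyclic order. Give the hub the label $1-f$ if $f=f'$, and $1-g$ otherwise. Then exactly $(f\oplus f')(g\oplus g')$ of the four triangles are uncut.*

*Proof.* If $f=f'$, every triangle has a corner whose label differs from that of the hub. The same is true if $f\ne f'$ and $g=g'$. In the remaining case the hub has label $g'$, and exactly one of $f,f'$ equals $g'$. □

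We call $(f\oplus f')(g\oplus g')$ the *cost* of the quadrilateral. We will stack rows of quadrilaterals, so that the labels in consecutive rows differ in just one place.

**Definition 3** *A word is a sequence $a=(a_0,\dots,a_m)$ of Boolean functions with $a_0=a_m=0$. A move replaces one letter $a_i$, with $0<i<m$, by a Boolean function $a_i'$. Its cost is the function $(a_i\oplus a_i')(a_{i-1}\oplus a_{i+1})$. The charge of $a$ is the function*
$$\Psi(a)=\sum_{i=0}^{m-1}(-1)^ia_ia_{i+1}.$$

The charge is a relative of the height function used for the triangular Ising antiferromagnet [5]. The next lemma shows that only changes in charge have to be paid for.

**Lemma 3** *Let $a$ and $b$ be words of length $m+1$ whose letters depend only on the variables in a set $U$. Then $a$ can be turned into $b$ by $O(2^{|U|}m^2)$ moves, using only letters that depend on $U$, whose costs sum to $|\Psi(a)-\Psi(b)|$.*

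*Proof.* Suppose first that all letters are constants. For $0\le i<m$, put $\eta_i=a_i\oplus a_{i+1}$ if $i$ is odd, and $\eta_i=1-(a_i\oplus a_{i+1})$ if $i$ is even. Since $a_0=0$, the string $\eta$ determines $a$. Using $a_i\oplus a_{i+1}=a_i+a_{i+1}-2a_ia_{i+1}$, we get
$$\sum_i\eta_i=\lceil m/2\rceil+2\Psi(a).$$
Complementing $a_i$ complements both $\eta_{i-1}$ and $\eta_i$. The cost is 0 if these two entries differ, and 1 if they agree. In particular, $\eta$ can be permuted arbitrarily by $O(m^2)$ moves of cost 0.

Moves are reversible at equal cost, so we may assume that $r=\Psi(b)-\Psi(a)\ge0$. The string of $b$ then has $2r$ more ones than the string of $a$. Bring $2r$ zeros together, change them to ones in pairs at total cost $r$, and permute the result into the string of $b$.

In general, treat the assignments $\xi\in\{0,1\}^U$ one after another. For each $\xi$, perform the moves that turn $a(\xi)$ into $b(\xi)$, changing the values of the letters at $\xi$ only. These moves have cost 0 at every other assignment. □

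### 3.3 Encoding an arbitrary parity argument

Call a list of Boolean functions *odd* if its sum is odd at every point.

**Theorem 1** *Fix $k\ge1$, and let $\sigma_1,\dots,\sigma_t$ be an odd list of Boolean functions, each depending on at most $k$ variables. For either choice of $S$, there exist an even triangulation $H$ of $S$, with $c=9$ and $O(t^3)$ nodes, and a Boolean function $f_v$ of at most $2k$ variables for each node $v$, such that*
$$F+3-\sum_{uv\in E(H)}(f_u\oplus f_v)=\sum_{j=1}^t\sigma_j-1.\tag{6}$$

*Proof.* We first construct a sequence of words, and then turn it into a surface.

*Step 1: the words.* For a monomial $\mu$, possibly the constant 1, define the *blocks*
$$\langle\mu\rangle=(0,0,\mu,\mu,0,0),\qquad\langle-\mu\rangle=(0,\mu,\mu,\mu,\mu,0),$$
and let $\langle0\rangle$ consist of six zeros. Their charges are $\mu$, $-\mu$ and $0$. Each block is a palindrome, and charges add when blocks are concatenated.

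Put $h=3^kt+2$. Start with the word consisting of $\langle1\rangle$ followed by $2h-1$ copies of $\langle0\rangle$, and proceed as follows.

1. For each $j$, replace $3^k$ consecutive zero blocks by blocks listing the signed monomials of $\sigma_j$, with multiplicity, padded with zero blocks.
2. While both $\langle\mu\rangle$ and $\langle-\mu\rangle$ occur for some monomial $\mu$, bring them together by swapping adjacent blocks, and replace them by $\langle0\rangle\langle0\rangle$.
3. By swapping adjacent blocks, reach a word $T\langle0\rangle T\langle0\rangle$ in the Möbius case, or $T\langle0\rangle\overline T\langle0\rangle$ in the toroidal case. Here $T$ has $h-1$ blocks and $\overline T$ is its reversal.

To see that stage 3 is possible, note that the charge after stage 2 is $1+\sum_j\sigma_j$. This function takes only even values, so all of its coefficients are even. Each non-zero block therefore occurs an even number of times. The number of zero blocks is then even too, and it is at least two by the choice of $h$.

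Each of the $O(t^2)$ replacements and swaps affects a subword of bounded length, which involves at most $2k$ variables. Carry it out by Lemma 3. The $j$th replacement in stage 1 costs $\sigma_j$, and all other operations cost 0. We obtain words $a^0,\dots,a^R$ of length $12h$, with $1\le R=O(t^2)$, each arising from the previous one by a move. The total cost is $\sum_j\sigma_j$, and every letter depends on at most $2k$ variables.

*Step 2: a disc.* For $s=0,\dots,R$, take a cycle with nodes $z^s_0,\dots,z^s_{12h-1}$, and label $z^s_i$ with $a^s_i$. For $s\ge1$, join $z^{s-1}_{i+1}$ to $z^s_i$ for all $i$, with subscripts modulo $12h$. This gives a cylinder divided into quadrilaterals
$$z^{s-1}_i,\ z^{s-1}_{i+1},\ z^s_i,\ z^s_{i-1}.\tag{7}$$
The cost of (7) is $(a^{s-1}_i\oplus a^s_i)(a^{s-1}_{i+1}\oplus a^s_{i-1})$. This is the cost of the $s$th move if that move is made at position $i$, and 0 otherwise.

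Fill the cycle $s=0$ with a disc, and draw in it the chords $z^0_0z^0_i$ for $i=5,7,\dots,12h-3$. They divide the disc into quadrilaterals with all labels 0, and one hexagon $z^0_0,\dots,z^0_5$ with labels $0,0,1,1,0,0$.

*Step 3: a closed surface.* In the Möbius case, glue the last cycle to itself by identifying $z^R_i$ with $z^R_{i+6h}$. This produces the projective plane.

In the toroidal case, identify $z^R_i$ with $z^R_{12h-7-i}$ for $0\le i\le 6h-7$, and with $z^R_{18h-7-i}$ for $6h-7\le i\le6h$. This glues opposite sides of a rectangle, and produces the torus.

By stage 3, identified nodes have equal labels. The last cycle becomes either a cycle of length $6h$, or two cycles of lengths $6h-7$ and 7 with one common node. Each node of the previous cycle has just one edge to it. So the graph remains simple, and each face has distinct corners.

*Step 4: the triangulation.* Insert a hub in every quadrilateral and label it as in Lemma 2. In (7), we take $f=a_i^{s-1}$ and $f'=a^s_i$. If these functions are equal, the hub has label $1-f$. Otherwise, all four corners belong to the subword being rewritten. In both cases the label of the hub depends on at most $2k$ variables.

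Inside the hexagon, erect a triangle on each of the sides $z_0^0z_1^0$, $z_2^0z_3^0$ and $z_4^0z_5^0$. Label the three new nodes 1, 0 and 1, and delete the interior of the remaining 9-gon. The three new triangles are all cut, and the only uncut boundary edge is $z_5^0z_0^0$.

We now have a triangulation $H$ of $S$ with $c=9$ and $O(t^3)$ nodes. The nodes added in this step have degree 4 or 2. Every other node has gained one edge per incident face corner, so its degree has doubled. Thus $H$ is even. By Lemma 2, the number of uncut faces is $\sum_j\sigma_j$, and (6) follows from Lemma 1. □

To apply (6) to fractional points, we linearise it. By a *functional* we mean a linear map $L$, with $L(1)=1$, from the multilinear polynomials of degree at most $4k$ to $\mathbb R$. Evaluation at a 0-1 point is an example.

**Lemma 4** *Fix $k$. Given Boolean functions $\sigma_1,\dots,\sigma_t$, each depending on at most $k$ out of $N$ variables, one can construct in polynomial time an integer $n$ and an affine map $L\mapsto x^L\in\mathbb R^{E_n}$ such that:*

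*(i) if $L$ is evaluation at a 0-1 point, then $x^L$ is a cut;*

*(ii) for every odd sublist $(\sigma_j)_{j\in J}$, there are a Möbius inequality and a toroidal inequality whose slack at $x^L$ is $\sum_{j\in J}L(\sigma_j)-1$ for all $L$.*

*Proof.* Let $\nu=O(t^3)$ bound the number of nodes in Theorem 1. For each of the $O(N^{2k})$ Boolean functions $f$ of at most $2k$ variables, create $\nu$ nodes $v$ with $f_v=f$. Put $x^L_{uv}=L(f_u\oplus f_v)$. Then (i) is clear. For (ii), place the triangulation from Theorem 1 on distinct nodes with the correct labels, and apply $L$ to (6). □

Note that the map does not depend on $J$. We can therefore construct it without knowing which sublists are odd.

## 4 The Complexity of Separation

Subsection 4.1 deals with exact separation, Subsection 4.2 with separators, and Subsection 4.3 with general relaxations.

### 4.1 Exact separation

The next proof uses parity equations on expanders [26], together with the locally consistent distributions that such equations admit (cf. [16]).

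**Theorem 2** *Let $\mathcal F$ be a family of parity inequalities that contains all Möbius inequalities or all toroidal inequalities. It is strongly $\mathcal{NP}$-hard to decide whether a given point violates a member of $\mathcal F$, even if the point satisfies (1) and (2).*

*Proof.* Put $W=24\cdot2^{24}$, $W'=(\gamma+1)W+1$ and $K=48\gamma W2^{24}$. Take an instance of the problem in Proposition 2 with $r$ rows, where we may assume $\ell\le r$. Let $A$ be block-diagonal with $r$ copies of the given matrix, and let the vector $b$ equal the $i$th unit vector on the $i$th copy. In the first case of Proposition 2, some set $I$ of at most $\ell$ rows of $A$ sums to zero and has $\sum_{i\in I}b_i=1$. In the second case, no non-empty set of at most $K\ell$ rows of $A$ sums to zero.

*The equations.* Let $A$ have $d$ columns, and take a graph from Proposition 3 with $g\ge\max\{dW',4\gamma W\}$ nodes. For each row of $A$, take a copy of this graph, with one variable for each edge. For each column, create a group of $W'$ further variables. Attach the variables of all columns in which row $i$ has a 1 to distinct nodes of copy $i$.

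Each node $v$ gives an equation over $\mathbb F_2$: its three edge variables and its attached variable, if any, sum to $\beta_v$. Here $\beta_v=b_i$ at one node of copy $i$, and $\beta_v=0$ at the others. Let $\sigma_v$ be the Boolean function indicating that this equation fails.

For a set $Y$ of equations, let $\partial Y$ be the set of variables occurring in an odd number of them, and put $\beta(Y)=\sum_{v\in Y}\beta_v$ modulo 2. Call $Y$ *small* if $|Y|\le\gamma W$. We need two facts.

(A) If $Y$ has at most $g/2$ nodes in each copy, then $\partial Y$ contains at least $|Y|/\gamma$ edge variables. This is Proposition 3.

(B) Suppose that $|\partial Y|\le W$. Let $I$ be the set of rows in whose copies $Y$ has more than $g/2$ nodes, and obtain $Y'$ by complementing $Y$ in those copies. Then $Y'$ is small, $\partial Y'=\partial Y$, and the rows in $I$ sum to zero.

Indeed, $\partial Y$ and $\partial Y'$ contain the same edge variables, so $Y'$ is small by (A). Their symmetric difference consists of column variables, and so has at most $W+\gamma W<W'$ elements. But it is the union of the groups of those columns in which the rows in $I$ have non-zero sum. It is therefore empty, which proves (B).

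*The point.* Let $U$ be a set of at most $W$ variables, and let $\mathcal Y_U$ consist of the small sets $Y$ with $\partial Y\subseteq U$. Since $2\gamma W\le g/2$, fact (A) shows that $\mathcal Y_U$ is closed under symmetric difference, and that $\partial$ is injective on small sets. Hence the equations
$$\sum_{j\in\partial Y}y_j=\beta(Y)\qquad(Y\in\mathcal Y_U)$$
have a non-empty solution set $V_U\subseteq\mathbb F_2^U$.

For $T\subseteq U$, the mean of $\prod_{j\in T}(1-2y_j)$ over $V_U$ is $(-1)^{\beta(Y)}$ if $T=\partial Y$ for a small set $Y$, and 0 otherwise. This does not depend on $U$. So there is a single linear map $L_0$, on the polynomials of degree at most $W$, that agrees with the mean over $V_U$ for every such $U$. It can be computed in polynomial time by enumerating the small sets.

Let $L_1$ be the mean over all 0-1 points, and put
$$\varepsilon=1/(\ell g),\qquad L=(1-\varepsilon)L_0+\varepsilon L_1 .$$
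Let $x^*=x^L$ be the point constructed in Lemma 4, with $k=4$. Its entries lie in $[0,1]$ and are multiples of $2^{-16}\varepsilon$, so their denominators are polynomially bounded. Each half-slack at $x^*$ equals $L(\tau)$ for a Boolean function $\tau$ of at most 24 variables. In particular, $x^*$ satisfies (1) and (2).

*The first case.* The functions $\sigma_v$ in the copies indexed by $I$ form an odd list of length at most $\ell g$. Each has $L_0(\sigma_v)=0$ and $L_1(\sigma_v)=1/2$. By Lemma 4, $x^*$ violates both a Möbius and a toroidal inequality by at least $1/2$.

*The second case.* Suppose that $x^*$ violates a parity inequality. Discarding zero terms, we get an odd list $\tau_1,\dots,\tau_s$ of non-zero Boolean functions with $\sum_jL(\tau_j)<1$, where $\tau_j$ depends on a set $U_j$ of at most 24 variables. Since $L_1(\tau_j)\ge2^{-24}$, we have $s<2^{24}\ell g$. Since $\sum_jL_1(\tau_j)\ge1$, we also have $\sum_jL_0(\tau_j)<1$.

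Each non-zero $L_0(\tau_j)$ is at least $2^{-24}$. The functions with $L_0(\tau_j)>0$ therefore depend on a set $U$ of at most $W$ variables in total. Their sum has mean less than 1 over $V_U$, so they all vanish at some $a\in V_U$.

Every other $\tau_j$ vanishes on $V_{U_j}$. As $\mathcal Y_{U_j}$ has dimension at most 24, this vanishing is implied by at most $24\gamma W$ of the equations. Let $Z$ be the set of all equations used in this way, so that $|Z|\le24\gamma Ws$.

No solution of $Z$ agrees with $a$ on $U$, because all the $\tau_j$ would vanish there. By linear algebra, some $Y\subseteq Z$ has $\partial Y\subseteq U$ and $\sum_{j\in\partial Y}a_j\ne\beta(Y)$. Apply (B) to $Y$. Since $Y'\in\mathcal Y_U$ and $a\in V_U$, we have $Y'\ne Y$. Thus we obtain a non-empty set of rows that sums to zero, of size at most $2|Z|/g<K\ell$. This is a contradiction. □

In particular, exact separation of $\{0,\frac12\}$-cuts remains $\mathcal{NP}$-hard for the system $\Delta\ge0$ of Subsection 3.1.

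### 4.2 Separation of generalisations

Fix a rational $\theta\in[0,1)$. A *$\theta$-separator* is defined like a separator, except that its negative report only asserts that no member of the family is violated by more than $\theta$. We also need the following relaxed form of the binary clutter problem of [6].

**Definition 4** *The input to the $\theta$-coset problem consists of $A\in\mathbb F_2^{r\times d}$, $b\in\mathbb F_2^r$ and $s^*\in\mathbb Q_+^r$. Let $C=\{b+Ay:y\in\mathbb F_2^d\}$, viewed as a set of 0-1 vectors. Call a set $I$ of rows odd if $\sum_{i\in I}A_i=0$ and $\sum_{i\in I}b_i=1$. The task is to do one of the following:*

- *return $\alpha\ge0$ and $\alpha_0$ such that $\alpha^Tv\ge\alpha_0>\alpha^Ts^*$ for all $v\in C$;*
- *correctly report that $\sum_{i\in I}s^*_i\ge1-\theta$ for all odd sets $I$.*

**Lemma 5** *If the Möbius or the toroidal inequalities have a polynomial-time $\theta$-separator, then the $\theta$-coset problem can be solved in polynomial time.*

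*Proof.* Introduce variables $y_1,\dots,y_d$, and variables $y_{ij}$ for $1\le i\le r$ and $1\le j\le d$. Let $y_{i0}$ denote the constant $b_i$. With row $i$ we associate the functions
$$y_{ij}\oplus y_{i,j-1}\oplus A_{ij}y_j\qquad(1\le j\le d),$$
each with *budget* 0, and the function $y_{id}$, with budget $s_i^*$. List all of these as $\sigma_1,\dots,\sigma_t$, with budgets $\lambda_1,\dots,\lambda_t$. The functions associated with an odd set of rows form an odd list.

Apply Lemma 4 with $k=3$. Regard a functional as a point of $\mathbb R^D$, with one coordinate for each non-constant monomial of degree at most 12. Let $P$ be the convex hull of the evaluation functionals. It is a full-dimensional 0-1 polytope, so its volume is at least $1/D!$. Let $q$ be a common denominator of $\theta$ and the budgets, and put $\varepsilon=1/(2tq)$.

Run the central-cut ellipsoid method [17, Section 3.2], starting from a ball that contains $[0,1]^D$. At each centre $L$, check the constraints
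$$L\in[0,1]^D,\qquad x^L\in[0,1]^{E_n},\qquad L(\sigma_j)\le\lambda_j+\varepsilon\quad(1\le j\le t),$$
and cut with a violated one if possible. Otherwise, call the $\theta$-separator on $x^L$.

If it gives a negative report, then Lemma 4(ii) shows that $1-\theta\le\sum_{i\in I}s_i^*+t\varepsilon$ for every odd set $I$. As $t\varepsilon<1/q$, the term $t\varepsilon$ can be dropped, and we stop with the required report. If instead it returns an inequality, we substitute $x^L$ for $x$. By Lemma 4(i), the result is valid for $P$, and we cut with it.

If no negative report occurs, then after polynomially many steps the ellipsoid has volume less than $\varepsilon^D/D!$. Let $Q\supseteq P$ be the polytope defined by $L\in[0,1]^D$ and all the cuts used, other than the budget constraints. No $L\in Q$ has $L(\sigma_j)\le\lambda_j$ for all $j$. Indeed, the set $(1-\varepsilon)L+\varepsilon P$ would then satisfy every cut used, and would lie in the final ellipsoid, although its volume is at least $\varepsilon^D/D!$.

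By linear programming, we can therefore find multipliers $\pi_j\ge0$ with
$$\alpha_0:=\min_{L\in Q}\sum_j\pi_jL(\sigma_j)>\sum_j\pi_j\lambda_j .$$
Let $\alpha_i$ be the multiplier of the function $y_{id}$, so that the right-hand side is $\alpha^Ts^*$. Given $v=b+Ay\in C$, set each $y_{ij}$ to the corresponding partial sum of $b_i+A_iy$. Evaluation at this point lies in $Q$, and gives $\alpha^Tv\ge\alpha_0$. □

A separator for $\{0,\frac12\}$-cuts receives the system $Az\le b$ as part of its input. It may return any violated inequality that is valid for all integer solutions.

**Theorem 3** *The following statements are equivalent.*

*(a) The Möbius inequalities have a polynomial-time separator.*

*(b) The toroidal inequalities have a polynomial-time separator.*

*(c) The $\{0,\frac12\}$-cuts of arbitrary integer systems $Az\le b$ have a polynomial-time separator.*

*Proof.* Suppose that (a) or (b) holds, and let $Az\le b$ and $z^*$ be given. If $z^*$ violates a row, return that row. Otherwise, use Lemma 5 to solve the 0-coset problem for $A$ and $b$ modulo 2, with $s^*=b-Az^*$. A negative report means that $z^*$ satisfies all $\{0,\frac12\}$-cuts. If $\alpha$ and $\alpha_0$ are returned, then $z^*$ violates $\alpha^T(b-Az)\ge\alpha_0$. This inequality is valid, because the slack vector of any integer solution is componentwise at least its residue modulo 2, and the residue lies in $C$.

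Conversely, suppose that (c) holds. Check (1) and (2) by enumeration, apply the covariance map, and call the separator on the system $\Delta\ge0$. By the remarks after Definition 1, this is a separator for all parity inequalities. Now (a) and (b) follow from Lemma 1. □

The next proof borrows from Alekhnovich [1] the idea of hiding a sparse parity check in a random-looking code.

**Theorem 4** *Under Assumption 1, neither the Möbius nor the toroidal inequalities have a polynomial-time $\frac14$-separator. In particular, the three statements in Theorem 3 are then false.*

*Proof.* Suppose otherwise, so that the $\frac14$-coset problem can be solved in polynomial time by Lemma 5. Given a matrix $B=[\,b\mid A\,]\in\mathbb F_2^{3d\times2d}$, solve this problem with $s^*_i=2/(3\lfloor\sqrt d\rfloor)\ge2p$ for all $i$. Say that $B$ is *accepted* if an inequality is returned. Let $\omega_d$ be the probability that a uniformly random $B$ is accepted. We give two tests for LPN.

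*First test.* Given $(M,w)$, reject unless $[M\mid w]$ has rank $d+1$. Under either distribution, this rank is attained with probability $1-o(1)$. Choose $B=[\,b\mid A\,]$ uniformly among the matrices of full column rank with
$$B^TM=0,\qquad A^Tw=0,\qquad b^Tw=1,$$
and accept if $B$ is accepted.

If $w$ is uniform, the distribution of $B$ is invariant under invertible row operations. So $B$ is uniform among matrices of full column rank, and the test accepts with probability $\omega_d+o(1)$. If $w=Mu+e$, then the support $I$ of $e$ is an odd set. With probability $1-o(1)$ it has $(1+o(1))\sqrt d$ elements, in which case $\sum_{i\in I}s^*_i<3/4$ and $B$ must be accepted. The advantage is thus at least $1-\omega_d-o(1)$.

*Second test.* Given $M$ and vectors $w_1,\dots,w_d$, put
$$b=w_1,\qquad A=[\,M\mid w_2+w_1\mid\dots\mid w_d+w_1\,].$$
If all the $w_j$ are uniform, then so is $B$. Suppose instead that $w_j=Mu_j+e_j$ for all $j$, with independent $u_j$ and $e_j$. Then every $e_j$ lies in $C$. By the Chernoff bound, their average is at most $2p$ in every coordinate, except with probability at most $3d\exp(-pd/3)=o(1)$. When this bound holds, no inequality of the required kind exists, and $B$ is not accepted.

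Now place the given vector $w$ in a uniformly random position $j$. Generate noisy vectors $Mu_i+e_i$ for the earlier positions and uniform vectors for the later ones. The differences in acceptance probability telescope over $j$, so this test has advantage at least $(\omega_d-o(1))/d$.

One of the two tests has advantage at least $1/(3d)$ for infinitely many $d$, contrary to Assumption 1. □

### 4.3 Relaxations for graphs on a surface

By a *tractable relaxation* we mean a sequence of compact convex sets $R_n$, with $\mathrm{CUT}_n\subseteq R_n\subseteq[0,1]^{E_n}$, for which one polynomial-time algorithm solves the weak optimisation problem of [17]. By [17, Section 4.4], the weak separation problem can then be solved in polynomial time too. That is, given $x'$ and $\xi>0$, one can either confirm that $x'$ is within distance $\xi$ of $R_n$, or find a vector $a$ with $\|a\|_\infty=1$ such that $a^Tx\le a^Tx'+\xi$ whenever the ball of radius $\xi$ about $x$ lies in $R_n$.

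**Theorem 5** *Let $\Sigma$ be a closed surface other than the sphere, and let $0<\delta<1$. Under Assumption 1, no tractable relaxation satisfies*
$$\max_{x\in R_n}x(E(G))\le\mathrm{mc}(G)+n^{1-\delta}\tag{8}$$
*for all sufficiently large $n$ and all graphs $G\subseteq K_n$ that embed in $\Sigma$.*

*Proof.* The surface $\Sigma$ contains a Möbius strip or a torus with a disc removed. Assuming (8), we construct a $\frac14$-separator for the corresponding family, which contradicts Theorem 4.

Let $x^*\in[0,1]^{E_n}$ be given. Choose an integer $K\ge8$, polynomially bounded in $n$, such that $m=n+Kn(n-1)$ satisfies $m^{1-\delta}\le K/8$ and is large enough for (8). For each edge $ij$ of $K_n$, create $K$ paths $i,i',j',j$, each with two new nodes. Extend every cut of $K_n$ to $K_m$ by putting each $i'$ opposite $i$ and each $j'$ opposite $j$. This is described by an affine map $x\mapsto\hat x$, each of whose coordinates is $0$, $1$, $x_e$ or $1-x_e$ for some edge $e$.

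For a triangulation $H$ in the family, let $\hat H$ be the union of the paths created for its edges. Then $\hat H$ embeds in $\Sigma$, and
$$\hat x(E(\hat H))-\mathrm{mc}(\hat H)=K\big(x(E(H))-\mathrm{mc}(H)\big).$$
So, if $x^*$ violates the inequality of $H$ by more than $1/4$, then (8) gives
$$\hat x^*(E(\hat H))>\max_{x\in R_m}x(E(\hat H))+1.\tag{9}$$

Let $o\in\mathbb R^{E_m}$ have all entries $1/2$. Changing any one entry to 0 or 1 gives a point of $\mathrm{CUT}_m$, so $\mathrm{CUT}_m$ contains the ball of radius $\rho=1/(2m)$ about $o$. Put $\eta=1/m^2$ and $\xi=\eta\rho/4$, and apply weak separation to $x'=(1-\eta)\hat x^*+\eta o$.

If $x'$ is confirmed to be within distance $\xi$ of $R_m$, then $\hat x^*$ differs from a point of $R_m$ by at most $\eta$ in each coordinate. Thus (9) fails for every $H$, and we give the negative report.

Otherwise we obtain a vector $a$. For any cut $x$ of $K_n$, the ball of radius $\xi$ about
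$$(1-\eta)\hat x+\eta\Big(o+\frac{\rho\, a}{2\|a\|_2}\Big)$$
lies in $\mathrm{CUT}_m$. Since $\|a\|_2\ge1$, it follows that $(1-\eta)a^T\hat x+2\xi\le(1-\eta)a^T\hat x^*+\xi$. Hence the inequality $a^T\hat x\le a^T\hat x^*-\xi$ is valid for $\mathrm{CUT}_n$, and it is violated by $x^*$. □

## 5 Concluding Remarks

Allowing interior nodes in a 2-circulant turns a separation task that can be done with shortest paths into one that is as hard as the corresponding task for $\{0,\frac12\}$-cuts in general. Under the LPN assumption, it follows that the sphere is the only closed surface on which a tractable relaxation of $\mathrm{CUT}_n$ is exact.

Some limits of these results should be noted. We do not claim that the inequalities built in Theorem 1 define facets, and the reductions produce very large instances. Theorem 5 concerns relaxations that depend only on $n$, and does not cover those constructed from a given graph or embedding. Also, an assumption stronger than $\mathcal P\ne\mathcal{NP}$ seems hard to avoid in Theorem 4. Membership of $\mathrm{CUT}_n$ and violation of a Möbius inequality both have short certificates, so a many-one $\mathcal{NP}$-hardness proof for telling them apart would imply $\mathcal{NP}=\text{co-}\mathcal{NP}$.

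Two questions remain open. The first is whether Theorem 4 holds for the facet-defining Möbius inequalities alone. The second is whether the Möbius inequalities with at most $m$ interior nodes have a separator that runs in $f(m)\,n^{O(1)}$ time, for some function $f$.
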